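# Vector Quasi-Equilibrium Problems for the Sum of Two Multivalued Mappings with Lower Semicontinuous Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Kassay, Miholca and Vinh solved vector quasi-equilibrium problems for the sum of two multivalued bifunctions when the constraint mapping has open lower sections. We extend their theorem to constraint mappings whose truncation to a compact convex set is lower semicontinuous with closed convex values, both properties being measured in a Banach space embedded in the ambient topological vector space. Their convexity, quasimonotonicity and coercivity hypotheses and the closedness of the fixed point set are retained, and no joint semicontinuity is imposed. We need a polyhedrality condition on the domain of the bifunctions, which is void in the original setting and when the domain is the whole space. The continuity of the nonmonotone summand is also relaxed. For a closed convex domain in any Banach space with the norm topology, we prove that the extension holds for all admissible data if and only if the cone of feasible directions at every non-extreme point is the sum of a closed subspace and a finitely generated cone.

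**Keywords** Vector quasi-equilibrium problem · Lower semicontinuous constraint · Generalized C-essentially quasimonotone · Brezis pseudomonotone · Polyhedral cone

**Mathematics Subject Classification** 49J40 · 47H04 · 47H10 · 52A07

## 1 Introduction

The inequality of Fan [1] solves the equilibrium problem on a compact convex set for a bifunction that vanishes on the diagonal, is upper semicontinuous in the first variable and is quasiconvex in the second. Blum and Oettli [2] treated sums $g+h$ in which $h$ has this semicontinuity, while $g$ is monotone and has it only along segments. Their result was carried over to vector bifunctions by Tan and Tinh [3] and to multivalued ones by Fu [4]. Kassay and Miholca [5] weakened monotonicity to essential quasimonotonicity.

Kassay, Miholca and Vinh [6, Theorem 3.1] unified these theorems and let the feasible set $A(x)$ depend on the unknown. They assumed that $A$ has open lower sections, which excludes even $A(x)=[0,(1+x)/3]$ on $[0,1]$.

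Lower semicontinuous constraints are allowed in several scalar results, under further conditions on the bifunction $f$. Cubiotti [7], in finite dimension, and Castellani and Giuli [8], in separable Banach spaces, assume that the fixed point set is closed and that a level set of $f$ is closed in both variables jointly. Joint closedness, together with a closed graph for $A$, is also used in [9,10]. In finite dimension, Castellani, Giuli and Pappalardo [11] require instead that $x\mapsto\{y\in A(x):f(x,y)<0\}$ be lower semicontinuous on the boundary of the fixed point set. Under separate semicontinuity, solutions of a problem with enlarged constraints are obtained in [12]. Brezis pseudomonotone problems are studied in [13,14]; the existence theorem of Kanzow and Steck [13] assumes weakly Mosco-continuous constraints.

This leads to the following question. *When can open lower sections be replaced by lower semicontinuity in the theorem of* [6], *without assuming more about the two bifunctions?*

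We show that the answer depends on the geometry of the domain $K$ of the bifunctions. Theorem 3.1 makes the replacement for closed-valued constraints under a polyhedrality condition. The condition holds, for instance, if the feasible sets meet the interior of $K$. The theorem contains [6, Theorem 3.1] and, in reflexive spaces, [13, Theorem 4.4]. Theorem 4.1 determines exactly the closed convex subsets of Banach spaces on which the replacement is always possible. A circular cylinder in $\mathbb R^3$ is not one of them.

Our use of continuous selections follows [7,8]. Polyhedrality is known to govern the continuity of convex functions, by the theorem of Gale, Klee and Rockafellar [15] and its Banach space version and converse due to Ernst [16]. Lemma 2.2 is a variant of their sufficiency result. Our necessity proof requires a discontinuity along a whole path, which we construct directly.

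Section 2 contains definitions and auxiliary facts. The existence theorem is proved in Sect. 3 and the characterization in Sect. 4.

## 2 Preliminaries

Let $X$ and $Y$ be real Hausdorff topological vector spaces, and let $C\ne Y$ be a convex cone in $Y$ containing $0$, with $\operatorname{int}C\neq\emptyset$. Then $C+\operatorname{int}C\subset\operatorname{int}C$ and $C\cap(-\operatorname{int}C)=\emptyset$. All multivalued bifunctions have nonempty values. We write $\operatorname{cone}S$ for the convex cone generated by $S$, and $x_t=(1-t)x+ty$ when $x,y$ are understood.

Let $K\subset X$ be convex, $D\subset K$, $A:D\rightrightarrows K$ and $G,H:K\times K\rightrightarrows Y$. Put $\mathcal F(A)=\{x\in D:x\in A(x)\}$ and $F=G+H$. We consider the problem

**(VQEP)** find $\bar x\in\mathcal F(A)$ such that $F(\bar x,y)\cap(-\operatorname{int}C)=\emptyset$ for all $y\in A(\bar x)$.

**Definition 2.1** (see [2,6]) Let $\Phi:K\rightrightarrows Y$.

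(1) $\Phi$ is an *upper $C$-mapping* iff $(1-t)\Phi(x)+t\Phi(y)\subset\Phi(x_t)+C$ for all $x,y\in K$ and $t\in[0,1]$.

(2) $\Phi$ is *$C$-lower semicontinuous* ($C$-lsc) at $x$ iff, for each open set $V$ meeting $\Phi(x)$, the set $\Phi(u)$ meets $V+C$ for all $u$ near $x$. Replacing $C$ by $-C$ defines $-C$-lsc.

(3) $G$ is *generalized $C$-essentially quasimonotone* iff $\sum_i\lambda_iG(y_i,z)$ does not meet $\operatorname{int}C$ whenever $z=\sum_i\lambda_iy_i$ is a convex combination of points of $K$.

(4) For convex sets $S\subset S'$, $\operatorname{core}_{S'}S$ consists of the points $a\in S$ such that $]a,y]$ meets $S$ for all $y\in S'\setminus S$.

From now on, $E$ is a Banach space continuously embedded in $X$, with closed unit ball $\mathbb B$. The choice $E=\{0\}$ is allowed.

**Definition 2.2** A mapping $B:D\rightrightarrows X$ is *$E$-lower semicontinuous* iff, for all $x\in D$, $y\in B(x)$ and $\varepsilon>0$, the set $B(u)$ meets $y+\varepsilon\mathbb B$ for all $u\in D$ near $x$. A set $S\subset X$ is *$E$-closed* iff $(S-y)\cap E$ is closed in $E$ for all $y\in X$.

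For $E=\{0\}$, the first property means that $B$ has open lower sections, and every set is $E$-closed. For a Banach space $X=E$, we obtain the usual notions. When $X$ is $E$ with its weak topology, we obtain weak-to-norm lower semicontinuity and norm closedness.

**Definition 2.3** A cone in $E$ is *polyhedral* iff it is the sum of a closed subspace and a finitely generated cone. The set $K$ is *$E$-polyhedral* at $y\in K$ iff $\operatorname{cone}(K-y)\cap E$ is polyhedral.

**Lemma 2.1** *Let $D$ be compact and let $B:D\rightrightarrows X$ be $E$-lower semicontinuous with $E$-closed convex values. Given $x\in D$ and $y\in B(x)$, there are an open neighborhood $O$ of $x$ in $D$ and a continuous $\xi:O\to E$ with $\xi(x)=0$ and $y+\xi(u)\in B(u)$ for all $u\in O$.*

*Proof* The mapping $\Gamma(u)=(B(u)-y)\cap E$ is lower semicontinuous into $E$, and its values are closed and convex. They are nonempty on a compact neighborhood of $x$. Replacing $\Gamma(x)$ by $\{0\}$ preserves these properties. By Michael's theorem [17, Theorem 3.2″], a lower semicontinuous mapping from a paracompact space to the nonempty closed convex subsets of a Banach space has a continuous selection. This gives $\xi$. □

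**Lemma 2.2** *Let $Q\subset E$ be a polyhedral cone and let $S_1\subset S_2\subset\cdots$ be convex subsets of $E$. If each $q\in Q$ has a positive multiple in $\bigcup_nS_n$, then $Q\cap r\mathbb B\subset\operatorname{cl}_ES_n$ for some $n$ and $r>0$.*

*Proof* We may assume $0\in S_1$. Write $Q=E_0+\operatorname{cone}\{q_1,\dots,q_k\}$ with $E_0$ a closed subspace. The sets $R_n=E_0\cap\operatorname{cl}_ES_n\cap(-\operatorname{cl}_ES_n)$ are closed, convex and symmetric, and $E_0=\bigcup_n nR_n$. By Baire's theorem, some $R_n$ is a neighborhood of $0$ in $E_0$. Hence, for suitable $n$ and $\rho>0$, the set $\operatorname{cl}_ES_n$ contains $E_0\cap\rho\mathbb B$ and $\rho q_1,\dots,\rho q_k$.

By Carathéodory's theorem in $E/E_0$, each $q\in Q$ can be written as $q_0+\sum_{j\in J}\lambda_jq_j$, where $q_0\in E_0$, $\lambda_j\ge0$, and the $q_j$, $j\in J$, are linearly independent modulo $E_0$. There are finitely many sets $J$, so $\|q_0\|+\sum_j\lambda_j\le M\|q\|$ for a constant $M>0$. By convexity, $q\in\operatorname{cl}_ES_n$ whenever $\|q\|\le\rho/M$. □

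The next notion will replace the semicontinuity required of $H$ in [6].

**Definition 2.4** $H$ is *radially $-C$-lsc* iff the following hold for all $x,y\in K$.

(R1) There is $v\in Y$ such that $H(u,y)$ meets $v-C$ for all $u\in K$ near $x$.

(R2) If $b\in H(x,y)$ and $c\in\operatorname{int}C$, then for each sufficiently small $t>0$ the set $H(u,x_t)$ meets $t(b+c)-C$ for all $u$ in a neighborhood of $x$, which may depend on $t$.

A function $h:K\times K\to\mathbb R$ is *Brezis pseudomonotone* iff, for every net $u_\alpha\to x$ in $K$ with $\liminf h(u_\alpha,x)\ge0$, one has $\limsup h(u_\alpha,y)\le h(x,y)$ for all $y\in K$.

**Lemma 2.3** *Let $H$ be an upper $C$-mapping in its second argument, with $0\in H(x,x)$ for all $x$. Then $H$ is radially $-C$-lsc in each of the following cases:*

(1) *$H$ is $-C$-lsc in its first argument;*

(2) *$Y=\mathbb R^m$, $C=\mathbb R^m_+$, and $H$ is single-valued, with components that are Brezis pseudomonotone and locally bounded above in the first argument.*

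*Proof* (1) Let $b\in H(x,y)$ and $c\in\operatorname{int}C$. The open set $b+c-\operatorname{int}C$ meets $H(x,y)$, which gives (R1). Since $tb+(1-t)0\in H(x,x_t)+C$, the open set $t(b+c)-\operatorname{int}C$ meets $H(x,x_t)$. This gives (R2).

(2) It suffices to verify (R2) for one component $h$. Let $b=h(x,y)$, $c>0$, and $h(\cdot,y)\le M$ near $x$. By pseudomonotonicity, there is $\delta>0$ such that, for $u$ near $x$,
$$h(u,x)\ge-\delta\ \Longrightarrow\ h(u,y)\le b+c/2.$$
Pseudomonotonicity with $y=x$ also gives $\limsup_{u\to x}h(u,x)\le0$.

Take any $t\in\,]0,1[$ so small that $-(1-t)\delta+tM\le t(b+c)$. For $u$ near $x$ we have $h(u,x)\le tc/2$, and
$$h(u,x_t)\le(1-t)h(u,x)+th(u,y).$$
The right-hand side is at most $t(b+c)$ both when $h(u,x)\ge-\delta$ and when $h(u,x)<-\delta$. □

## 3 Vector Quasi-Equilibrium Problems with Lower Semicontinuous Constraints

In this section, $K\subset X$ is convex and $D\subset K$ is nonempty, compact and convex. The bifunctions are subject to the following assumptions.

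(A1) $G(x,x)\subset C$, $G(x,x)\cap(-C)\ne\emptyset$ and $0\in H(x,x)\subset C$ for every $x\in K$.

(A2) $G$ is generalized $C$-essentially quasimonotone.

(A3) For $x,y\in K$, the mapping $t\mapsto G(x_t,y)$ on $[0,1]$ is $-C$-lsc at $0$.

(A4) Each $G(x,\cdot)$ is a $C$-lsc upper $C$-mapping.

(A5) Each $H(x,\cdot)$ is an upper $C$-mapping, and $H$ is radially $-C$-lsc.

Assumptions (A1)–(A4) are those of [6, Theorem 3.1]. By Lemma 2.3, (A5) follows from the hypotheses made there on $H$.

Three lemmas prepare the main result; (A1)–(A5) are assumed in all of them. Put
$$\Psi(u,y)=G(y,u)-H(u,y).$$
For $N\subset K$ and $v\in Y$, let $P(N,v)$ be the set of points that can be written as a convex combination $\sum_i\lambda_iy_i$ of points of $K$ satisfying
$$\Big(\sum_i\lambda_i\Psi(u,y_i)\Big)\cap(v+\operatorname{int}C)\ne\emptyset\quad\text{for all }u\in N.$$

**Lemma 3.1** *The following hold.*

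(1) *$P(N,v)\subset P(N',v')$ if $N'\subset N$ and $v-v'\in C$.*

(2) *$(1-\theta)P(N,v)+\theta P(N,v')\subset P(N,(1-\theta)v+\theta v')$ for $\theta\in[0,1]$. In particular, $P(N,v)$ is convex.*

(3) *$N\cap P(N,0)=\emptyset$.*

*Proof* Item (1) is immediate, and (2) follows by concatenating convex combinations. Suppose $z\in N\cap P(N,0)$. Then $z=\sum_i\lambda_iy_i$, and there are $a_i\in G(y_i,z)$ and $b_i\in H(z,y_i)$ with $\sum_i\lambda_i(a_i-b_i)\in\operatorname{int}C$. By (A5) and (A1), $\sum_i\lambda_ib_i\in H(z,z)+C\subset C$. Thus $\sum_i\lambda_ia_i\in\operatorname{int}C$, contrary to (A2). □

The second lemma is a local form of the Minty-type argument in [6, Lemma 3.2].

**Lemma 3.2** *If $F(x,y)$ meets $-\operatorname{int}C$, then for each sufficiently small $t>0$ there are $c\in\operatorname{int}C$ and an open neighborhood $U$ of $x$ in $K$ with $x_t\in P(U,c)$.*

*Proof* Choose $a\in G(x,y)$ and $b\in H(x,y)$ with $d:=-(a+b)/4\in\operatorname{int}C$. By (A3), for small $t>0$ there is $a_t\in G(x_t,y)\cap(a+d-\operatorname{int}C)$. Take any $g_t\in G(x_t,x)$. By (A4) and (A1), $ta_t+(1-t)g_t\in C$. Hence, for small $t$,
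$$g_t\in-\frac{t}{1-t}(a+d)+\operatorname{int}C\subset-t(a+2d)+\operatorname{int}C.$$
By (A4), $G(x_t,u)$ meets the last set for all $u$ near $x$. By (R2), $H(u,x_t)$ meets $t(b+d)-C$ for all $u$ near $x$. For such $u$, the set $\Psi(u,x_t)$ therefore meets
$$-t(a+b+3d)+\operatorname{int}C=td+\operatorname{int}C.$$
Take $c=td$. □

The third lemma allows us to perturb the point $x_t$, although $G$ need not be semicontinuous or locally bounded in its first argument. Put $D_n=(D+n^{-1}\mathbb B)\cap K$.

**Lemma 3.3** *Let $U\subset K$, $c\in\operatorname{int}C$ and $y\in P(U,c)$. If $K$ is $E$-polyhedral at $y$, then there are $n$ and $r>0$ such that*
$$(K-y)\cap r\mathbb B\subset\operatorname{cl}_E\big[(P(U\cap D_n,0)-y)\cap E\big].$$

*Proof* We first show that
$$K=\bigcup_nP(D_n,-nc).\tag{1}$$
Fix $w\in K$. By (A4) and (R1), each $x\in D$ has an open neighborhood in $K$ on which $\Psi(\cdot,w)$ meets a fixed translate of $\operatorname{int}C$. Every such translate lies in $-nc+\operatorname{int}C$ for large $n$. By compactness, for all large $n$ the set $\Psi(u,w)$ meets $-nc+\operatorname{int}C$ for all $u$ in a fixed relatively open set $O\supset D$.

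Again by compactness, $(D+V)\cap K\subset O$ for some neighborhood $V$ of $0$ in $X$. Since the embedding of $E$ is continuous, $D_n\subset O$ for large $n$. This proves (1).

The sets $S_n=(P(D_n,-nc)-y)\cap E$ are convex and increasing, and their union is $(K-y)\cap E$. Apply Lemma 2.2 to $Q=\operatorname{cone}(K-y)\cap E$. It gives $n$ and $\rho>0$ with $Q\cap\rho\mathbb B\subset\operatorname{cl}_ES_n$.

Let $\theta=1/(n+1)$, so that $(1-\theta)c-\theta nc=0$. Lemma 3.1 yields
$$y+\theta S_n=(1-\theta)y+\theta(y+S_n)\subset P(U\cap D_n,0).$$
Since $Q\cap\theta\rho\mathbb B\subset\operatorname{cl}_E(\theta S_n)$, we may take $r=\theta\rho$. □

We can now state the main result.

**Theorem 3.1** *Let $G$ and $H$ satisfy* (A1)–(A5). *Let $A:D\rightrightarrows K$ have convex values, and let $\mathcal F(A)$ be closed. Suppose that $B(x):=A(x)\cap D$ defines an $E$-lower semicontinuous mapping with nonempty $E$-closed values. Assume further that:*

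(A6) *whenever $x\in B(x)\setminus\operatorname{core}_{A(x)}B(x)$, there is $a\in\operatorname{core}_{A(x)}B(x)$ such that $F(x,a)$ meets $-C$;*

(A7) *for each $x\in\mathcal F(A)$ there is $a\in B(x)$ such that $K$ is $E$-polyhedral at every point of $]a,y[$, for all $y\in B(x)\setminus\{a\}$.*

*Then* (VQEP) *has a solution.*

*Proof* Each $F(x,\cdot)$ is an upper $C$-mapping. Hence, for $v\in F(x,y)$, $v'\in F(x,y')$ and $s\in[0,1]$,
$$(1-s)v+sv'\in-\operatorname{int}C\ \Longrightarrow\ F(x,(1-s)y+sy')\cap(-\operatorname{int}C)\ne\emptyset.\tag{2}$$
In Steps 1–3 we prove that some $\bar x\in\mathcal F(A)$ satisfies
$$F(\bar x,y)\cap(-\operatorname{int}C)=\emptyset\quad\text{for all }y\in B(\bar x).\tag{3}$$
Suppose that there is no such point.

*Step 1: local selections.* Let $x\in\mathcal F(A)$, and take $a$ from (A7). There is $y\in B(x)$ such that $F(x,y)$ meets $-\operatorname{int}C$. By (2), the same holds for $y'=(1-s)y+sa$ with a small $s\in\,]0,1[$. Moreover, $y'\ne x$ because $F(x,x)\subset C$.

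For $t\in\,]0,1[$, the point $(1-t)x+ty'$ equals $(1-ts)y''+tsa$ for some $y''\in B(x)$. It coincides with $a$ for at most one $t$, and for every other $t$ it lies in $]a,y''[$. Lemma 3.2 and (A7) therefore give a point $y_x\in B(x)$ at which $K$ is $E$-polyhedral, with $y_x\in P(U_x,c_x)$. Here $c_x\in\operatorname{int}C$, and $U_x$ is an open neighborhood of $x$ in $K$.

Let $n_x$ and $r_x$ be given by Lemma 3.3, and put $N_x=U_x\cap D_{n_x}$. By Lemma 2.1, there are an open neighborhood $O_x\subset U_x$ of $x$ in $D$ and a continuous $\xi_x:O_x\to r_x\mathbb B$ with $y_x+\xi_x(u)\in B(u)$. Consequently,
$$\xi_x(u)\in\operatorname{cl}_E\big[(P(N_x,0)-y_x)\cap E\big]\quad\text{for all }u\in O_x.\tag{4}$$

For $x\in D\setminus\mathcal F(A)$, choose any $y_x\in B(x)$. Take $O_x$ and $\xi_x$ from Lemma 2.1, shrinking $O_x$ so that it misses the closed set $\mathcal F(A)$.

*Step 2: a fixed point.* Choose $x^1,\dots,x^k$ whose neighborhoods $O_{x^i}$ cover $D$, and abbreviate the index $x^i$ to $i$. Let $(\psi_i)$ be a partition of unity with $\operatorname{supp}\psi_i\subset O_i$. Define continuous maps $\Theta:D\to\mathbb R^k\times E$ and $\Lambda:\mathbb R^k\times E\to X$ by
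$$\Theta(u)=\Big(\psi_1(u),\dots,\psi_k(u),\sum_i\psi_i(u)\xi_i(u)\Big),\qquad\Lambda(\lambda,v)=\sum_i\lambda_iy_i+v.$$
Then $\Lambda\Theta(u)\in B(u)\subset D$.

The closed convex hull $M$ of $\Theta(D)$ is compact in the Banach space $\mathbb R^k\times E$. Since $\Lambda$ is linear and $D$ is closed and convex, $\Lambda(M)\subset D$. By Schauder's theorem, $\Theta\Lambda:M\to M$ has a fixed point. Its image $z$ under $\Lambda$ satisfies
$$z=\sum_i\psi_i(z)\big(y_i+\xi_i(z)\big)\in B(z).$$

*Step 3: the contradiction.* Let $I=\{i:\psi_i(z)>0\}$. Since $z\in\mathcal F(A)$, we have $x^i\in\mathcal F(A)$ for every $i\in I$. Put $N=\bigcap_{i\in I}N_i$. The point $z$ belongs to $D$ and to the relatively open sets $U_i$, $i\in I$. Hence $(z+\rho\mathbb B)\cap K\subset N$ for some $\rho>0$.

By (4), for $i\in I$ there is $v_i\in E$ with
$$\|v_i-\xi_i(z)\|\le\rho,\qquad y_i+v_i\in P(N_i,0)\subset P(N,0).$$
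The point $p=\sum_{i\in I}\psi_i(z)(y_i+v_i)$ lies in the convex set $P(N,0)\subset K$. Also $p-z\in\rho\mathbb B$, so $p\in N$. This contradicts Lemma 3.1(3), and (3) is proved.

*Step 4: passage from $B(\bar x)$ to $A(\bar x)$.* We argue as in [2,4]. There is $a\in\operatorname{core}_{A(\bar x)}B(\bar x)$ such that $F(\bar x,a)$ meets $-C$. Indeed, if $\bar x$ lies in this core, take $a=\bar x$ and use (A1); otherwise use (A6).

Suppose that $F(\bar x,y)$ meets $-\operatorname{int}C$ for some $y\in A(\bar x)\setminus B(\bar x)$. By (2), the same is true at every point of $]a,y]$. One of these points belongs to $B(\bar x)$, contrary to (3). □

**Remark 3.1** Assumption (A6) is the coercivity condition of [6], and it is void if $A(D)\subset D$. Assumption (A7) holds in each of the following cases.

(1) $E=\{0\}$.

(2) For each $x\in\mathcal F(A)$, there is $a\in B(x)$ with $E\subset\operatorname{cone}(K-a)$. Indeed, $K-((1-s)y+sa)\supset s(K-a)$ for $y\in K$ and $s\in\,]0,1[$. This covers $K=X$ and, more generally, the case in which these sets $B(x)$ meet $\operatorname{int}K$.

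(3) $K$ is $E$-polyhedral at all its non-extreme points.

**Corollary 3.1** ([6], Theorem 3.1) *Assume* (A1)–(A4) *and* (A6). *Let $H$ be $-C$-lsc in the first argument and an upper $C$-mapping in the second. If $A:D\rightrightarrows K$ has convex values meeting $D$, open lower sections and a closed fixed point set, then* (VQEP) *has a solution.*

*Proof* Take $E=\{0\}$ and use Lemma 2.3(1). □

Next we consider the weak topology. An operator $T:X\to X^*$ is *bounded* iff it maps bounded sets to bounded sets. It is *pseudomonotone* iff $h(x,y)=\langle Tx,y-x\rangle$ satisfies the Brezis condition for weakly convergent sequences.

**Corollary 3.2** *Let $X$ be a reflexive Banach space with its weak topology, $Y=\mathbb R^m$ and $C=\mathbb R^m_+$. Let $G$ satisfy the conditions imposed on it in* (A1)–(A4) *with $K=X$. Let $H(x,y)=(\langle T_ix,y-x\rangle)_{i=1}^m$, where the $T_i$ are bounded pseudomonotone operators. Let $D$ be nonempty, bounded, closed and convex, and let $A:D\rightrightarrows D$ have nonempty closed convex values. Assume that:*

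(1) *$\mathcal F(A)$ is weakly closed;*

(2) *if $x_n\rightharpoonup x$ in $D$ and $y\in A(x)$, then there are $y_n\in A(x_n)$ with $\|y_n-y\|\to0$.*

*Then* (VQEP) *has a solution.*

*Proof* Let $E$ be $X$ with its norm, and restrict $G$ and $H$ to a closed ball $K$ containing $D$ in its norm interior. Then (A6) and (A7) hold by Remark 3.1.

In a reflexive space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set [18, Sect. 2.8]. Applied to $\{u\in D:A(u)\cap(y+\varepsilon\mathbb B)=\emptyset\}$, this fact and (2) show that $A$ is $E$-lower semicontinuous.

For a component $h$ of $H$, apply the same fact to the bounded set
$$\{(u,h(u,x),h(u,y)):u\in K\}\subset X\times\mathbb R^2.$$
It shows that the Brezis condition passes from sequences to nets in $K$. Lemma 2.3(2) gives (A5), and Theorem 3.1 applies. □

**Remark 3.2** We compare these results with the scalar literature.

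(1) For $m=1$ and $G=0$, Corollary 3.2 gives the reflexive case of [13, Theorem 4.4]. The closed graph half of weak Mosco-continuity is replaced by the weaker condition (1).

(2) Unlike [7–11], Theorem 3.1 requires neither a jointly closed level set nor lower semicontinuity of the intersection of $A$ with a level set. It does not contain those results, which allow quasiconvex bifunctions and, in some cases, constraints with nonclosed values.

**Example 3.1** Let $D$ be the closed unit ball of $\ell^2$, and let $S$ be a compact linear operator with $0<\|S\|\le1$. Put
$$A(x)=\tfrac14(Sx+D)\ \text{ if }x_1\le\tfrac12,\qquad A(x)=\tfrac12D\ \text{ if }x_1>\tfrac12.$$
The set $\mathcal F(A)=\{x:\|4x-Sx\|\le1\}$ is weakly closed. Condition (2) of Corollary 3.2 holds because $S$ is compact and $\frac14(Sx+D)\subset\frac12D$.

However, the graph of $A$ is not closed at points with $x_1=\frac12$. Nor are the lower sections open: if $Sv\ne0$, then $-Sv/(4\|Sv\|)$ belongs to $A(0)$ but not to $A(tv)$ for small $t>0$. Thus Corollary 3.2 applies, while the theorems of [6] and [13] do not.

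The next example concerns two questions raised in [6, Remark 3.4 and Sect. 4]. It shows that (A2) cannot be replaced by the usual order pseudomonotonicity, and that the hypotheses do not yield strong solutions.

**Example 3.2** Let $K=D=A(x)=[-1,1]^2$. Put $\rho(x)=2x_1^2x_2/(x_1^4+x_2^2)$ if $x_1,x_2>0$, and $\rho(x)=0$ otherwise. The function $\rho$ is continuous on every segment. Define
$$g(x,y)=(1+2\rho(x))(y_1-x_1),\qquad h(x,y)=-2(y_1-x_1)+(x_2-x_1^2)(y_2-x_2).$$
With $C=\mathbb R_+$, all hypotheses except (A2) hold, and $g(x,y)\ge0$ implies $g(y,x)\le0$.

A solution must satisfy $x_2=x_1^2$, as one sees by taking $y=(x_1,x_1^2)$. Then $(g+h)(x,y)$ equals $y_1-x_1$ if $x_1>0$, and $x_1-y_1$ if $x_1\le0$. Hence there is no solution.

With $C=\mathbb R^2_+$, the pair $G=(g,0)$, $H=(h,0)$ satisfies all hypotheses of Corollary 3.1. Yet no $x$ satisfies $F(x,y)\notin-C\setminus\{0\}$ for all $y$.

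## 4 The Domains on Which Separate Semicontinuity Suffices

In this section, $X=E$ is a Banach space with its norm topology, and $K\subset X$ is nonempty, closed and convex. We compare Theorem 3.1 with the following modest scalar property of $K$.

(P) Let $h:K\times K\to\mathbb R$ vanish on the diagonal, be upper semicontinuous in the first argument, and be convex and lower semicontinuous in the second. Let $D\subset K$ be nonempty, compact and convex. Let $A:D\rightrightarrows D$ be Hausdorff continuous, with compact segments as values. Then there is $\bar x\in A(\bar x)$ with $h(\bar x,y)\ge0$ for all $y\in A(\bar x)$.

The first lemma goes back to Klee [19]; we include a proof.

**Lemma 4.1** *Let $T$ be a convex cone in a finite-dimensional space. If $T+\mathbb Ru$ is closed for every $u\in T$, then $T$ is finitely generated.*

*Proof* We use induction on the dimension of the space, the zero-dimensional case being trivial. Let $u\in T\setminus\{0\}$. For $v\in T$ we have $T+\mathbb Ru+\mathbb Rv=T+\mathbb R(u+v)$, so the image of $T$ modulo $\mathbb Ru$ satisfies the hypothesis. Hence $\operatorname{cone}(T-u)=T+\mathbb Ru$ is generated by finitely many $w_j\in T-u$.

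By Lemma 2.2, the polytope $u+\operatorname{conv}\{0,w_1,\dots,w_k\}\subset T$ is a neighborhood of $u$ in $T$. The cone $T$ is closed, so finitely many such polytopes cover its intersection with the unit sphere. Their vertices generate $T$. □

The second lemma produces problems without solutions. A jump of a convex function along a path is used to hide a reversal of the direction of descent.

**Lemma 4.2** *Suppose that $\pm3e\in K$ for some $e\ne0$, and put $T=\operatorname{cone}K$. Then* (P) *fails in each of the following cases:*

(1) *$T$ is not closed;*

(2) *there are a lower semicontinuous sublinear function $\sigma:X\to[0,+\infty]$, finite on $T$ and with $\sigma(\pm e)=0$, and a bounded sequence $(v_n)$ in $T$ such that $\inf_{[v_n,v_{n+1}]}\sigma\to+\infty$.*

*Proof* Put $K_1=\{x:3x\in K,\ \|x\|\le\|e\|\}$ and $W=K_1+\mathbb Re$. The set $W$ is convex, and it is closed because $K_1$ is closed and bounded. Moreover, $\operatorname{cone}W=T$. The gauge $\gamma_0$ of $W$ is therefore lower semicontinuous, sublinear and finite exactly on $T$. It satisfies $\gamma_0(\pm e)=0$ and $W=\{\gamma_0\le1\}$.

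In case (1), let $\gamma=\gamma_0$, and choose $v_n\in T$ converging to a point outside $T$. In case (2), let $\gamma=\gamma_0+\sigma$. In both cases,
$$\gamma(x+se)=\gamma(x)\quad(x\in X,\ s\in\mathbb R),\qquad\inf_{[v_n,v_{n+1}]}\gamma\to+\infty.$$
In case (1), the limit follows from lower semicontinuity.

Choose $\tau\in X^*$ with $\tau(e)=1$ and $\|\tau\|\,\|e\|=1$. Replacing $v_n$ by $v_n-\tau(v_n)e$ and dropping finitely many terms, we may assume that $\tau(v_n)=0$ and that $\gamma\ge1$ on all the segments.

Let $v:[-1,0[\,\to T$ traverse the segments $[v_n,v_{n+1}]$ successively and continuously. A finite lower semicontinuous convex function on a compact segment is continuous. Thus $\gamma\circ v$ is continuous and tends to $+\infty$ as $t\uparrow0$. Define
$$w(t)=\frac{v(t)}{\gamma(v(t))}\quad(-1\le t<0),\qquad w(t)=0\quad(0\le t\le1).$$
Then $w$ is continuous, $\tau\circ w=0$, and $\gamma(w(t))=1$ for $t<0$.

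Since $w(t)\in W$, we can write $w(t)=k+se$ with $k\in K_1$ and $|s|=|\tau(k)|\le1$. For $|s'|\le1$ it follows that
$$w(t)+s'e=\tfrac13(3k+3se+3s'e)\in K.$$
Let $D\subset K$ be the closed convex hull of $w([-1,1])+[-e,e]$; it is compact. With $\pi$ the projection of $\mathbb R$ onto $[-1,1]$, put
$$A(x)=w(\pi(\tau(x)))+[-e,e].$$
This mapping is Hausdorff continuous. Its fixed points are exactly the points $w(t)+te$ with $t\in[-1,1]$.

Set $\kappa(r)=2\min\{r,1\}-1$ and
$$\Omega(x,y,r)=\gamma(y)-r+\tfrac14\big(|\tau(y)-\kappa(r)|-|\tau(x)-\kappa(r)|\big),$$
and let $h(x,y)=\Omega(x,y,\gamma(x))$. Clearly $h(x,x)=0$, and $h(x,\cdot)$ is convex and lower semicontinuous. For fixed $y$, the function $\Omega$ is continuous in $(x,r)$. It is nonincreasing in $r$, because $\kappa$ is $2$-Lipschitz. As $\gamma$ is lower semicontinuous, $h(\cdot,y)$ is upper semicontinuous.

Finally, let $x=w(t)+te$ be a fixed point. If $t<0$, then $\gamma(x)=1$ and
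$$h(x,w(t)+e)=-\tfrac14(1-t)\le-\tfrac14.$$
If $t\ge0$, then $\gamma(x)=0$ and
$$h(x,w(t)-e)=-\tfrac14(1+t)\le-\tfrac14.$$
In either case the test point belongs to $A(x)$, so (P) fails. □

We shall also use the Josefson–Nissenzweig theorem: the dual of every infinite-dimensional Banach space contains a sequence of norm-one functionals converging weak* to zero [20, Chap. XII].

**Theorem 4.1** *For a nonempty closed convex subset $K$ of a Banach space, the following are equivalent.*

(i) (VQEP) *is solvable for all $Y,C,G,H$ satisfying* (A1)–(A5), *every nonempty compact convex $D\subset K$, and every lower semicontinuous $A:D\rightrightarrows D$ with nonempty closed convex values and a closed fixed point set.*

(ii) *$K$ has property* (P).

(iii) *For every non-extreme point $p$ of $K$, $\operatorname{cone}(K-p)$ is the sum of a closed subspace and a finitely generated cone.*

*Proof* The implication (iii)⇒(i) follows from Theorem 3.1 and Remark 3.1(3). For (i)⇒(ii), take $Y=\mathbb R$, $C=\mathbb R_+$, $G=0$ and $H=h$, and use Lemma 2.3(1).

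Assume (ii). Lemma 4.2(1), applied after a translation, shows that $\operatorname{cone}(K-p)$ is closed for every non-extreme $p$. Fix such a point and translate it to $0$. Choose $e\ne0$ with $\pm3e\in K$, and put $T=\operatorname{cone}K$.

Let $u\in T$, and take $t>0$ with $2tu\in K$. Then $tu$ is non-extreme and $\operatorname{cone}(K-tu)=T+\mathbb Ru$. Therefore
$$T+\mathbb Ru\ \text{ is closed for every }u\in T.\tag{5}$$

Let $Z$ be the closed linear span of $T$, and let $L=T\cap(-T)$. If $Z/L$ is finite-dimensional, then Lemma 4.1 applies to the image of $T$ in $Z/L$, and $T$ is polyhedral. Suppose that $Z/L$ is infinite-dimensional. We verify the hypothesis of Lemma 4.2(2), which will contradict (ii).

*Step 1: a positive functional.* By the Hahn–Banach theorem, the common kernel of the functionals in $Z^*$ that are nonnegative on $T$ is $L$. Hence there is a linearly independent sequence $(\varphi_j)$ of such functionals, each of norm one. Put
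$$Z_0=\bigcap_j\ker\varphi_j,\qquad\varphi=\sum_j2^{-j}\varphi_j.$$
Then $e\in Z_0$, the space $Z/Z_0$ is infinite-dimensional, and $\varphi>0$ on $T\setminus Z_0$.

*Step 2: a polygonal line.* By the Josefson–Nissenzweig theorem, there are norm-one functionals $f_n\in Z^*$ that vanish on $Z_0$ and converge weak* to zero. Choose $z_n\in Z$ with $\|z_n\|\le2$ and $f_n(z_n)=1$.

Passing to a subsequence, we arrange that $|f_{n+1}(z_n)|\le\frac12$. Changing the signs of the pairs $(f_n,z_n)$ successively, we also arrange that $f_n(z_{n+1})\ge0$. Then $g_n=f_n+f_{n+1}$ converges weak* to zero, and
$$g_n\ge\tfrac12\quad\text{on }[z_n,z_{n+1}].\tag{6}$$

*Step 3: translation into $T$.* Choose a sequence $(a_j)$ in $T\cap\mathbb B$ whose closed linear span $Z_1$ contains every $z_n$. Put $u=\sum_j2^{-j}a_j\in T\cap Z_1$. Since $u-2^{-j}a_j\in T$, the convex cone $T+\mathbb Ru$ contains $\pm a_j$ for all $j$. By (5), it contains $Z_1$.

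Thus $Z_1$ is the union of the closed sets $(T\cap Z_1)-ku$, $k\in\mathbb N$. By Baire's theorem, $T\cap Z_1$ has an interior point relative to $Z_1$. A sufficiently large multiple $b$ of this point satisfies $v_n:=b+z_n\in T$ for all $n$.

*Step 4: the function $\sigma$.* Multiply $\varphi$ by a positive constant so that $\varphi(v_n)\le\frac14$ for all $n$. Put
$$\sigma(x)=\sup_n\,n\max\{0,\,g_n(x)-\varphi(x)\}\quad(x\in Z),$$
and $\sigma=+\infty$ outside $Z$. This function is lower semicontinuous and sublinear, and it vanishes on $Z_0$. It is finite on $T\setminus Z_0$, where $g_n(x)\to0<\varphi(x)$. By (6),
$$\inf_{[v_n,v_{n+1}]}\sigma\ge n\big(\tfrac14+g_n(b)\big)\to+\infty.$$
Lemma 4.2(2) applies, and the proof is complete. □

**Example 4.1** Condition (iii) holds for finite intersections of closed half-spaces, for closed convex sets of dimension at most two, for balls of strictly convex spaces, and for the unit ball of $c_0$.

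It fails for the cylinder $\{x\in\mathbb R^3:x_1^2+x_2^2\le1,\ |x_3|\le1\}$, whose cone of feasible directions at $(1,0,0)$ is not closed.

It also fails for every infinite-dimensional compact convex set. Indeed, the cones of feasible directions of such a set are infinite-dimensional and $\sigma$-compact, whereas a $\sigma$-compact polyhedral cone is finite-dimensional by Baire's theorem.

**Remark 4.1** Assumption (A7) therefore cannot be deleted from Theorem 3.1, even in $\mathbb R^3$ with $G=0$, a scalar $H$ and a continuous constraint. Likewise, the joint closedness assumed in [7,8] cannot simply be replaced by separate semicontinuity. On polytopes the distinction disappears for scalar bifunctions convex in the second variable, since separate upper semicontinuity then implies joint upper semicontinuity. That scalar case is already covered by [7].

## 5 Conclusions

We have extended the existence theorem of [6] from constraints with open lower sections to $E$-lower semicontinuous constraints with $E$-closed values, under the geometric condition (A7) and with a weaker continuity assumption on $H$. The original theorem is the case $E=\{0\}$. Other choices of $E$ give results for the norm and weak topologies of Banach spaces.

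For the norm topology, polyhedrality at non-extreme points characterizes the closed convex domains on which all admissible problems are solvable. We have not obtained such a characterization for the weak topology, where Theorem 3.1 provides only a sufficient condition.
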